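# Exact Limits of Bilinear Random Projections for Linear Read-Outs of Binary Codes

Claude

*Autonomous unpublished manuscript*

## Abstract

Bilinear hashing encodes a matrix $X$ by quantizing numbers of the form $w^\top Xv$. Kim and Choi showed that, under norm and spectral conditions, its expected Hamming distances obey nearly the same bounds as those of unstructured hashing. We determine how far this comparison extends to linear read-outs, that is, weighted sums of the bits.

Consider data of unit Frobenius norm and codes of any length whose projections have rank at most $r$. We compute the least mean squared error with which a read-out can reproduce an unstructured random feature. In the worst case over dimensions and data distributions, it is exactly the probability that a random permutation has an increasing subsequence longer than $r$. The size of the permutation is drawn from the Taylor coefficients of the kernel. For the kernel $\exp(-R^2\|X-Y\|_F^2/2)$ with $R\to\infty$, this gives a threshold at rank $2R$ with a Tracy–Widom window.

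For uniform data on the sphere in growing dimension $d$, we also find the limiting optimal error at lengths $d^L\ll k\ll d^{L+1}$. In the same setting we find the least trace distance between rank-one and unstructured expected Hamming similarities. Among rank-one codes, that of Kim and Choi attains both optima.

## 1. Introduction

Binary codes are a standard representation for large collections of images. They are searched by Hamming distance, and they are also passed to linear classifiers and regressors. In all of these uses, the score of a query is an affine function of its bits.

Locality-sensitive hashing from shift-invariant kernels (LSH-SIK) [14] obtains each bit from a dense Gaussian projection, which is expensive for long descriptors. For matrix descriptors, two small projection matrices can replace the large one [8]. Kim and Choi [10] analyzed the resulting method, BLSH-SIK. They bounded its expected Hamming distance and the covariance of two bits, and they proposed oversampling to weaken the dependence between bits.

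Those bounds concern one pair of points at a time, and a small example shows what they can miss. Let one class be a uniform $2\times2$ rotation and the other a uniform $2\times2$ reflection. The classes lie in orthogonal subspaces. Yet $w^\top X$ has the same distribution in both, so every weighted sum of bilinear bits has the same mean in both.

This paper addresses two questions:

- How much of an unstructured random feature is out of reach of every bilinear code, whatever its length, projections and quantizers?
- Can a different bilinear design, such as one with learned or independent bits, do better than BLSH-SIK?

For normalized data, the worst-case answer to the first question is a tail probability of the longest increasing subsequence. At the scale used in [10], it is about 26% of the mean square of an LSH-SIK bit. The answer to the second is no, asymptotically, for read-out error and trace distance on the high-dimensional sphere. We make no claim about the accuracy of nearest neighbor ranking.

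## 2. Related Work

Throughout, $X\in\mathbb R^{n\times n}$, $d=n^2$ and $\|X\|_F=1$. Rectangular matrices can be padded with zeros. The scale $R>0$ is placed in the quantizer, and bits take the values $\pm1$.

### 2.1. LSH: Shift-Invariant Kernels

Let $G$ be a standard Gaussian matrix, $b\sim\mathrm{Unif}[0,2\pi]$ and $t\sim\mathrm{Unif}[-1,1]$. A random Fourier feature [15] and an LSH-SIK bit [14] both have the form $\phi(X)=\varphi(\langle G,X\rangle)$, with
$$
\varphi(z)=\sqrt2\cos(Rz+b)\qquad\text{or}\qquad \varphi(z)=\operatorname{sgn}(\cos(Rz+b)+t). \tag{1}
$$
Let $a_\ell$ be the mean square of the $\ell$th normalized Hermite coefficient of $\varphi$. Then
$$
\kappa(X,Y)\triangleq\mathbb E[\phi(X)\phi(Y)]=\sum_{\ell\ge0}a_\ell\langle X,Y\rangle^\ell,\qquad a_\ell\ge0,\quad\sum_\ell a_\ell=1. \tag{2}
$$
We write $N$ for a random integer with $\mathbb P(N=\ell)=a_\ell$.

For Fourier features, $\kappa$ is the Gaussian kernel $\kappa_g=e^{-R^2(1-\langle X,Y\rangle)}$, so $N$ is Poisson with mean $R^2$. For bits, the disagreement probability is $\frac8{\pi^2}\sum_{j\ge1}(1-\kappa_g^{j^2})/(4j^2-1)$ [14]. Hence $N$ is Poisson with random mean $J^2R^2$, where
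$$
\mathbb P(J=0)=1-\frac8{\pi^2},\qquad \mathbb P(J=j)=\frac{16}{\pi^2(4j^2-1)}\quad(j\ge1). \tag{3}
$$
In both cases every $a_\ell$ is positive.

### 2.2. Hashing with Bilinear Projections

BLSH-SIK replaces $\langle G,X\rangle$ by $w_i^\top Xv_j$ with Gaussian $w_i,v_j$. Its Fourier kernel $\kappa_b$ satisfies $\kappa_g\le\kappa_b\le\kappa_g^{0.79}$ under two conditions [10, Lemma 1]. The first is $R\le0.8$. The second is that the largest squared singular value of $X-Y$ is at most $0.28$ times the sum of the others.

Later work gives asymptotic collision probabilities for low-rank tensor projections [16] and uniform concentration for bounded rank-one features of subspaces [5]. The lower bounds of [18] concern the length of general binary embeddings. These results do not bound the loss that the bilinear form causes at unlimited length.

### 2.3. Ridge Functions and Random Partitions

Ridge functions with prescribed directions span a dense subspace of the continuous functions exactly when no nonzero homogeneous polynomial vanishes on those directions. This is due to Vostrecov and Kreines; see [11]. Minors therefore give a known qualitative obstruction for low-rank directions. We determine its exact size.

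For unstructured random features, the error at polynomial lengths was found in [7]. The average approximation error used below is also studied in [17].

Our representation-theoretic tools are those of quantum spectrum testing. There, the number of rows of a random partition tests rank, and its content sum tests mixedness [3, 12]. The two scales in Section 3.4 correspond to these two tests. To our knowledge, their connection to bilinear features is new, as is the optimality of codes with shared projections.

## 3. Analysis of Bilinear Binary Codes

A *rank-$r$ feature* is any bounded measurable function of $W^\top X$, or of $XW$, for some $W\in\mathbb R^{n\times r}$. This includes all bounded functions of $r$ bilinear measurements. A *rank-$r$ code* $H=(h_1,\dots,h_k)$ is any list of such features, each with its own $W$. Our lower bounds allow real values.

Our upper bounds use the binary code $H_{r,p}$, whose $p^2$ bits are
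$$
h_{ij}(X)=\operatorname{sgn}\Big(\cos\Big(\tfrac{R}{\sqrt r}\operatorname{tr}(W_i^\top XV_j)+b_{ij}\Big)+t_{ij}\Big),\qquad 1\le i,j\le p. \tag{4}
$$
Here $W_i,V_j\in\mathbb R^{n\times r}$ are standard Gaussian, $b_{ij},t_{ij}$ are as in (1), and all are independent. The code $H_{1,p}$ is BLSH-SIK without oversampling.

Fix a data distribution $\mu$ on the unit sphere. Write $T_K$ for the integral operator of a kernel $K$ on $L_2(\mu)$, and $P_H$ for the projector onto the span of $1,h_1,\dots,h_k$. The *read-out loss* is
$$
\mathcal L_\mu(H)\triangleq\mathbb E_\phi\min_{c}\Big\|\phi-c_0-\sum_ic_ih_i\Big\|^2_{L_2(\mu)}=\operatorname{tr}[(I-P_H)T_\kappa].
$$
It depends on $\phi$ only through $\kappa$, so it is also the error for a Gaussian process with covariance $\kappa$. The code may depend on $\mu$ and $\kappa$.

Let $\sigma$ be the uniform distribution on the sphere. Let $\mathrm{LIS}_\ell$ be the length of the longest increasing subsequence of a uniform permutation of $\ell$ letters, and define
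$$
\delta_r\triangleq\mathbb P(\mathrm{LIS}_N>r).
$$
In all limits $n\to\infty$, we keep $r$, $R$ and the $a_\ell$ fixed.

### 3.1. The Span of Bilinear Features

We use three classical facts; see [6, 9] and [13, Section 2]. For a partition $\lambda$ of $\ell$, let $f^\lambda$ be its number of standard tableaux and $s_\lambda$ its Schur polynomial.

- **Fact 1.** The symmetric tensors of order $\ell$ over $\mathbb R^{n\times n}$ form an orthogonal sum $\bigoplus_{\lambda\vdash\ell}M_\lambda$, with $\dim M_\lambda=s_\lambda(1^n)^2$. The nonzero summands are irreducible and inequivalent under $GL_n\times GL_n$. The projector $\Pi_\lambda$ onto $M_\lambda$ is the $\lambda$-isotypic projector for permutations of the row indices.

- **Fact 2.** If a unit matrix $X$ has squared singular values $\alpha$, then $\|\Pi_\lambda X^{\otimes\ell}\|^2=f^\lambda s_\lambda(\alpha)\triangleq\mathrm{SW}_\alpha(\lambda)$. Under this law, the number of rows is distributed as the length of the longest strictly decreasing subsequence of $\ell$ independent letters drawn from $\alpha$. Under $\mathrm{Pl}(\lambda)\triangleq(f^\lambda)^2/\ell!$, it is distributed as $\mathrm{LIS}_\ell$.

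- **Fact 3.** $s_\lambda(1^m)=\frac{f^\lambda}{\ell!}\prod_{(i,j)\in\lambda}(m+j-i)$.

Write $\mathrm{SW}_r$ for the case $\alpha=(1/r,\dots,1/r)$. Fact 3 gives
$$
\dim M_\lambda\sim\mathrm{Pl}(\lambda)\frac{d^\ell}{\ell!},\qquad
\frac{\mathrm{SW}_r(\lambda)}{\mathrm{Pl}(\lambda)}=\prod_{(i,j)\in\lambda}\Big(1+\frac{j-i}r\Big). \tag{5}
$$

Let $\mathcal S_r\subseteq L_2(\mu)$ be the closed span of all rank-$r$ features.

**Lemma 1.** *The space $\mathcal S_r$ is the closed span of the functions $\langle A,X\rangle^\ell$ with $\ell\ge0$ and $\operatorname{rank}A\le r$. For each $\ell$, the corresponding tensors $A^{\otimes\ell}$ span the sum of those $M_\lambda$ for which $\lambda$ has at most $r$ rows.*

*Proof.* Polynomials in the bounded variable $W^\top X$ are dense among its square-integrable functions. They are spanned by powers of $\langle B,W^\top X\rangle=\langle WB,X\rangle$. The case $XW$ is symmetric, and each of the stated powers is itself a rank-$r$ feature.

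The span of the $A^{\otimes\ell}$ is invariant under $GL_n\times GL_n$. By Fact 1, it is the sum of the $M_\lambda$ onto which it has nonzero projection. By Fact 2 and (5), these are the ones with at most $r$ rows. ∎

### 3.2. Bounds on Read-Out Loss

The following theorem answers the first question.

**Theorem 1.** *Let $\kappa$ be any kernel of the form (2), and let $r\ge1$. Infima below are over rank-$r$ codes of all finite lengths.*

*(a) For every $n$ and every $\mu$ on the unit sphere,*
$$\inf_H\mathcal L_\mu(H)=\lim_{p\to\infty}\mathbb E\,\mathcal L_\mu(H_{r,p})\le\delta_r.$$

*(b) As $n\to\infty$, $\inf_H\mathcal L_\sigma(H)\to\delta_r$.*

*In particular, $\sup_{n,\mu}\inf_H\mathcal L_\mu(H)=\mathbb P(\mathrm{LIS}_N>r)$.*

*Proof.* **The code attains the infimum.** Let $h$ be one bit of (4), and let $K(X,Y)=\mathbb E[h(X)h(Y)]$. If $g$ is orthogonal to the range of $T_K$, then $\mathbb E\langle g,h\rangle^2=0$. Average over $t$, using $\mathbb E_t\operatorname{sgn}(u+t)=u$. By continuity, $g$ is orthogonal to $\cos(\langle A,X\rangle+b)$ for every $b$ and every $A$ of rank at most $r$. Differentiating along $sA$ at $s=0$ and applying Lemma 1 gives $g\perp\mathcal S_r$. Thus the range of $T_K$ is dense in $\mathcal S_r$.

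The diagonal bits are independent. Hence $p^{-1}\sum_i\langle g,h_{ii}\rangle h_{ii}$ approximates $T_Kg$ with mean squared error at most $\|g\|^2/p$. It follows that $\mathbb E\|(I-P_{H_{r,p}})f\|^2\to0$ for each $f\in\mathcal S_r$. Every code spans a subspace of $\mathcal S_r$, so dominated convergence gives
$$
\inf_H\mathcal L_\mu(H)=\lim_{p\to\infty}\mathbb E\,\mathcal L_\mu(H_{r,p})=\operatorname{tr}[(I-P_{\mathcal S_r})T_\kappa]. \tag{6}
$$

**Upper bound.** Split $\kappa=\kappa_{\le r}+\kappa_{>r}$, where
$$
\kappa_{\le r}(X,Y)=\sum_\ell a_\ell\sum_{\substack{\lambda\vdash\ell\\ \text{at most }r\text{ rows}}}\langle\Pi_\lambda X^{\otimes\ell},\Pi_\lambda Y^{\otimes\ell}\rangle.
$$
Both parts are positive semidefinite, and the operator of the first has range in $\mathcal S_r$. So (6) is at most $\int\kappa_{>r}(X,X)\,d\mu$.

By Fact 2, $\kappa_{>r}(X,X)$ is the probability that $N$ independent letters, drawn from the squared singular values of $X$, contain a strictly decreasing subsequence longer than $r$. Generate the letters by applying a nondecreasing function to independent uniform variables. A strictly decreasing subsequence of letters is then also decreasing in the uniform variables, whose relative order is a uniform permutation. Therefore
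$$
\kappa_{>r}(X,X)\le\delta_r. \tag{7}
$$

**Lower bound.** We use standard properties of spherical harmonics [4]. Let $\mathcal H_\ell\subset L_2(\sigma)$ be the harmonics of degree $\ell$, with projector $Q_\ell$ and dimension $D_\ell\sim d^\ell/\ell!$. For unit $A$, each square-integrable function of $\langle A,X\rangle$ expands in the unit zonal harmonics $Z_{\ell,A}\in\mathcal H_\ell$.

The operator $T_\kappa$ acts on $\mathcal H_\ell$ as a scalar $\theta_\ell$. The kernel $\langle X,Y\rangle^\ell$ acts there as
$$
\beta_\ell=\frac{\ell!}{d(d+2)\cdots(d+2\ell-2)},
$$
so $\theta_\ell\ge a_\ell\beta_\ell$. Since $\beta_\ell D_\ell\to1$ and $\sum_\ell\theta_\ell D_\ell=1=\sum_\ell a_\ell$, we get
$$
\sum_\ell|\theta_\ell D_\ell-a_\ell|\to0. \tag{8}
$$

By Lemma 1, $Q_\ell\mathcal S_r$ is spanned by the $Z_{\ell,A}$ with $\operatorname{rank}A\le r$. Each of these is a multiple of $Q_\ell\langle A,\cdot\rangle^\ell$, which is a linear image of $A^{\otimes\ell}$. Lemma 1 and (5) therefore give
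$$\dim Q_\ell\mathcal S_r\le(\mathbb P(\mathrm{LIS}_\ell\le r)+o(1))D_\ell.$$
For a code of length $k$, the operator $Q_\ell P_HQ_\ell$ has norm at most one and rank at most $\min\{\dim Q_\ell\mathcal S_r,\,k+1\}$. With (8), this yields
$$
1-\mathcal L_\sigma(H)=\sum_\ell\theta_\ell\operatorname{tr}(Q_\ell P_HQ_\ell)
\le\sum_\ell a_\ell\min\Big\{\mathbb P(\mathrm{LIS}_\ell\le r),\frac{k+1}{D_\ell}\Big\}+o(1), \tag{9}
$$
uniformly in $H$ and $k$. The last sum is at most $1-\delta_r$. ∎

We record three consequences.

- **The worst case satisfies the assumptions of [10].** For independent $X,Y\sim\sigma$, the largest singular value of $X-Y$ tends to zero in probability, while $\|X-Y\|_F^2\to2$. So the spectral condition of Section 2.2 holds with probability tending to one. By contrast, data of rank at most $r$ have $\kappa_{>r}=0$, and their optimal loss is zero.

- **Supervision does not help.** By (6), the lower bound holds even if the code is chosen after $\phi$ is revealed.

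- **Rank also measures interactions between bits.** A function of $r$ BLSH-SIK bits is a rank-$r$ feature. The lower bound therefore covers polynomials of degree $r$ in those bits, and sums of lookup tables with $r$-bit keys.

**Corollary 1.** *For the Gaussian kernel,*
$$
\delta_1=1-e^{-R^2}\sum_{\ell\ge0}\frac{R^{2\ell}}{(\ell!)^2},\qquad \delta_r\le\frac{R^{2r+2}}{((r+1)!)^2}.
$$
*If $R\to\infty$ and $r=\lfloor2R+xR^{1/3}\rfloor$, then $\delta_r\to1-F_2(x)$, where $F_2$ is the GUE Tracy–Widom distribution function.*

*For LSH-SIK bits with $R$ fixed, $\delta_r\sim 8R/(\pi^2r)$ as $r\to\infty$.*

*Proof.* The first formula uses $\mathbb P(\mathrm{LIS}_\ell\le1)=1/\ell!$. The upper bound is the expected number of increasing subsequences of length $r+1$. Baik, Deift and Johansson [1] proved that $(\mathrm{LIS}_\ell-2\sqrt\ell)/\ell^{1/6}$ converges in law to $F_2$. The stated limit follows because $\sqrt N-R$ is bounded in probability.

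For bits, condition on $J$ in (3). By the upper bound just proved, the values $J\le r/(10R)$ contribute at most $(e/10)^{2r+2}$. The other values have total probability $O(1/r)$. Uniformly over them, $\mathrm{LIS}_N/(2JR)\to1$ in probability. So for each fixed $\eta\in(0,1)$, the value $\delta_r$ lies between the two numbers $\mathbb P(2JR>(1\pm\eta)r)$, up to $o(1/r)$. Finally, $\mathbb P(J\ge j)=8/(\pi^2(2j-1))$ for $j\ge1$. ∎

### 3.3. Bounds with Shared Projections

The proof above used only the $p$ independent diagonal bits. We now show that all $p^2$ bits are useful, despite their dependence.

**Theorem 2.** *Fix a kernel of the form (2) and integers $r,L\ge1$. Let $n\to\infty$ and $k=p^2$, with $k/d^L\to\infty$ and $k/d^{L+1}\to0$. Then both $\mathbb E\,\mathcal L_\sigma(H_{r,p})$ and the infimum of $\mathcal L_\sigma$ over rank-$r$ codes of length $k$ converge to*
$$
\mathbb P(N>L)+\mathbb P(N\le L,\ \mathrm{LIS}_N>r). \tag{10}
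$$
*For $k$ independent unstructured LSH-SIK bits, the expected loss converges to $\mathbb P(N>L)$.*

The last statement is the analogue of [7] and is included for comparison. The limiting gap between BLSH-SIK and LSH-SIK is thus $\sum_{\ell\le L}a_\ell(1-1/\ell!)$. It is zero for $d\ll k\ll d^2$. At the later stages, neither oversampling nor learning reduces it.

We need two lemmas, proved in Appendix A. The group $O(n)\times O(n)$ acts on the sphere by left and right multiplication.

**Lemma 2.** *For $\lambda\vdash\ell\le n/2$, there are mutually orthogonal subspaces $E_\lambda\subseteq\mathcal H_\ell$, with projectors $P_\lambda$, such that $E_\lambda\cong[\lambda]\otimes[\lambda]$. Here the $[\lambda]$ are inequivalent, absolutely irreducible representations of $O(n)$, of dimension $e_\lambda\sim f^\lambda n^\ell/\ell!$. For fixed $\lambda$,*
$$\|P_\lambda Z_{\ell,A}\|^2=\mathrm{SW}_\alpha(\lambda)+o(1)$$
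*uniformly over unit $A$ of rank at most $r$, where $\alpha$ lists the squared singular values of $A$.*

For either $\varphi$ in (1), let $K_r$ be the kernel of the random feature $\varphi(\operatorname{tr}(W^\top XV)/\sqrt r)$, with standard Gaussian $W,V\in\mathbb R^{n\times r}$. On operators, $\|\cdot\|_1$ denotes the trace norm.

**Lemma 3.** *Let $\kappa$ and $a_\ell$ correspond to this $\varphi$, and work in $L_2(\sigma)$. Then $q_\lambda\triangleq\operatorname{tr}(P_\lambda T_{K_r})\to a_{|\lambda|}\mathrm{SW}_r(\lambda)$, and*
$$
\lim_{m\to\infty}\limsup_{n\to\infty}\Big\|T_{K_r}-\sum_{|\lambda|\le m}\frac{q_\lambda}{e_\lambda^2}P_\lambda\Big\|_1=0.
$$
*The same statements hold for $T_\kappa$, with $\mathrm{Pl}$ in place of $\mathrm{SW}_r$.*

*Proof of Theorem 2.* **Lower bound.** This is (9), because the terms with $\ell>L$ vanish in the limit.

**Upper bound.** Let $T=T_{K_r}$ for the binary quantizer. Fix $\lambda$ with $|\lambda|\le L$ and at most $r$ rows. By Lemma 3, $q_\lambda$ has a positive limit. Put $\gamma=q_\lambda/e_\lambda^2$. Schur's lemma gives $P_\lambda TP_\lambda=\gamma P_\lambda$.

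For unit $g\in E_\lambda$, we use a Maurey-type sampling read-out [2]:
$$
\hat g=\frac1{p^2}\sum_{i,j}F_{ij},\qquad F_{ij}=\frac{\langle g,h_{ij}\rangle}{\gamma}h_{ij}.
$$

*Bias.* Let $B=(T-\gamma I)P_\lambda$. Lemma 3 gives $\|B\|_1\to0$. Since $B^*B$ commutes with the group, the $e_\lambda^2$ singular values of $B$ on $E_\lambda$ are equal. Hence $\|B\|=o(e_\lambda^{-2})=o(\gamma)$, and $\|\mathbb E\hat g-g\|=\|Bg\|/\gamma\to0$.

*Variance.* A single term has $\mathbb E\|F_{ij}\|^2=1/\gamma$. Terms that share neither index are independent.

For two terms that share $W_i$, let $T_W$ be the operator of the kernel $\mathbb E[h_{ij}(X)h_{ij}(Y)\mid W_i=W]$. It is positive semidefinite, has trace one, and commutes with the right action of $O(n)$. The function $g$ lies in the $[\lambda]$-isotypic subspace of that action. On this subspace, each nonzero eigenvalue of $T_W$ has multiplicity at least $e_\lambda$, so it is at most $1/e_\lambda$. For $j\ne j'$, it follows that
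$$
\mathbb E\langle F_{ij},F_{ij'}\rangle=\frac{\mathbb E\|T_Wg\|^2}{\gamma^2}\le\frac{\mathbb E\langle g,T_Wg\rangle}{e_\lambda\gamma^2}=\frac1{e_\lambda\gamma}.
$$
The same bound holds for a shared $V_j$. Therefore
$$
\mathbb E\|\hat g-\mathbb E\hat g\|^2\le\frac1{p^2\gamma}+\frac2{pe_\lambda\gamma}
=\frac1{q_\lambda}\Big(\frac{e_\lambda^2}{p^2}+\frac{2e_\lambda}p\Big).
$$
This tends to zero, because $e_\lambda=O(n^L)$ and $p/n^L\to\infty$.

Both estimates are uniform in $g$, so $\mathbb E\operatorname{tr}(P_{H_{r,p}}P_\lambda)=(1-o(1))e_\lambda^2$. Summing over the finitely many such $\lambda$ and using (8),
$$
1-\mathbb E\,\mathcal L_\sigma(H_{r,p})\ge\sum_\lambda\theta_{|\lambda|}e_\lambda^2-o(1)\to\sum_{\ell\le L}a_\ell\,\mathbb P(\mathrm{LIS}_\ell\le r).
$$

**Unstructured bits.** The rank bound $k+1$ used in (9) holds for any $k$ features, which gives the lower bound. By (8), the kernel of an unstructured bit acts on $\mathcal H_\ell$ as a scalar $\gamma'=\Theta(d^{-\ell})$. The sampling read-out of a unit $g\in\mathcal H_\ell$ is then unbiased, with variance at most $1/(k\gamma')$. This tends to zero for $\ell\le L$. ∎

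### 3.4. Bounds on Hamming Similarity

We finally compare the kernels themselves. For $\kappa$ arising from either map in (1), define on $L_2(\sigma)$
$$\Delta(K)\triangleq\tfrac12\|T_\kappa-T_K\|_1.$$
This is the population form of the nuclear-norm error of a Gram matrix.

Call $K(X,Y)=\mathbb E[\psi(X)\psi(Y)]$ *admissible* if $\psi$ is a random element of $\mathcal S_r$ with $\mathbb E\|\psi\|^2=1$. Examples are the Hamming similarity $k^{-1}\sum_ih_i(X)h_i(Y)$ of any binary rank-$r$ code, and its expectation for a random code. Call $K$ *scalar* if, in addition, each $\psi$ is a function of one number $\langle A,X\rangle$ with $\operatorname{rank}A\le r$.

Let $\tau_{\ell,r}$ be the total variation distance between $\mathrm{Pl}$ and $\mathrm{SW}_r$ on partitions of $\ell$, and put $\tau_r=\sum_\ell a_\ell\tau_{\ell,r}$.

**Theorem 3.** *Fix $r$ and either map in (1), and let $n\to\infty$.*

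*(a) The infimum of $\Delta(K)$ over admissible kernels tends to $\delta_r$.*

*(b) $\Delta(K_r)\to\tau_r$, and $\tau_1=\delta_1$.*

*(c) Uniformly over scalar kernels, $\Delta(K)\ge\tau_r/2-o(1)$.*

*(d) $\frac12\mathbb P(N\ge7r)\le\tau_r\le\mathbb E\min\{1,N/r\}$.*

*Proof.* (a) Both operators have trace one, so $\Delta(K)\ge\operatorname{tr}[Q(T_\kappa-T_K)]$ for every projector $Q$. Take $Q=I-P_{\mathcal S_r}$, and apply (6) and Theorem 1(b). Conversely, let $c=\int\kappa_{>r}(X,X)\,d\sigma$. The kernel $\kappa_{\le r}+c$ is admissible, and it has $\Delta\le c\le\delta_r$ by (7).

(b) The limit follows by subtracting the two expansions in Lemma 3. The law $\mathrm{SW}_1$ is concentrated on the one-row partition, so $\tau_{\ell,1}=1-1/\ell!$.

Parts (c) and (d) are proved in Appendix B. ∎

By (a) and (b), the Fourier kernel and the expected Hamming similarity of [10] are asymptotically optimal at rank one.

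At higher rank, transforming the bits linearly before taking inner products gives a quadratic saving. For the Gaussian kernel with $R\to\infty$, a fixed limiting error below $1/4$ needs rank $\Theta(R^2)$ with scalar kernels, but only rank $(2+o(1))R$ with admissible ones. For LSH-SIK bits at fixed $R$, (3) gives $\mathbb P(N\ge x)=\Theta(x^{-1/2})$. The best limiting errors are then $\Theta(r^{-1/2})$ and $\Theta(r^{-1})$, respectively.

## 4. Numerical Values

The table evaluates the formulas above and involves no experiments. The rank-two row uses the Catalan count $\mathbb P(\mathrm{LIS}_\ell\le2)=\binom{2\ell}{\ell}/(\ell+1)!$.

| Quantity | $R=0.8$ | $R=1$ | $R=2$ |
|---|---|---|---|
| $\delta_1$, Gaussian kernel | 0.077 | 0.161 | 0.793 |
| $\delta_2$, Gaussian kernel | 0.006 | 0.019 | 0.405 |
| $\delta_1$, LSH-SIK bits | 0.26 | 0.33 | 0.70 |

## 5. Conclusions

For normalized data, the worst-case read-out loss of rank-$r$ codes is exactly $\mathbb P(\mathrm{LIS}_N>r)$. On the high-dimensional sphere, BLSH-SIK attains the rank-one optimum at unlimited length and in every range $d^L\ll k\ll d^{L+1}$. Its expected Hamming similarity is also asymptotically optimal in trace distance. In these senses, its whole gap to LSH-SIK comes from the rank of its projections, and sharing them costs nothing.

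Two cases remain open: the critical lengths $k\asymp d^L$, and the best trace distance of plain Hamming similarity when $r\ge2$ and a bit may depend on several measurements.

## Appendix A. The Spectrum of Bilinear Features

*Proof of Lemma 2.* Let $\Theta$ project $(\mathbb R^n)^{\otimes\ell}$ orthogonally onto the traceless tensors, those killed by every contraction of two indices. It commutes with permutations of the indices.

We use Weyl's theorem on harmonic tensors [9, Section 10.2]. For $n\ge2\ell$, the range of $\Theta$ is $\bigoplus_{\lambda\vdash\ell}[\lambda]\otimes\mathrm{Sp}_\lambda$, where $\mathrm{Sp}_\lambda$ is the irreducible representation of the symmetric group. The $[\lambda]$ with $|\lambda|\le n/2$ are absolutely irreducible and inequivalent under $O(n)$.

Taking symmetric tensors gives $M'_\lambda\triangleq(\Theta\otimes\Theta)M_\lambda\cong[\lambda]\otimes[\lambda]$, a subspace of $M_\lambda$. The kernel of $\Theta$ has dimension at most $\binom\ell2n^{\ell-2}$. Hence $e_\lambda=s_\lambda(1^n)-O(n^{\ell-2})\sim f^\lambda n^\ell/\ell!$.

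For $u\in M'_\lambda$, the polynomial $\langle u,X^{\otimes\ell}\rangle$ is harmonic. Let $E_\lambda$ consist of these polynomials. On traceless symmetric tensors, the map from $u$ to this polynomial multiplies inner products by $\beta_\ell$. Also, $\langle g,Z_{\ell,A}\rangle=g(A)/\sqrt{D_\ell}$ for $g\in\mathcal H_\ell$. Summing over an orthonormal basis gives
$$
\|P_\lambda Z_{\ell,A}\|^2=\frac{\|\Pi_\lambda(\Theta\otimes\Theta)A^{\otimes\ell}\|^2}{\beta_\ell D_\ell}. \tag{11}
$$

It remains to remove $\Theta\otimes\Theta$. Let $n\ge2r$, let $U\subset\mathbb R^n$ have dimension $r$, and let $x\in U^{\otimes\ell}$. Choose a uniformly random linear isometry $S:U\to U^\perp$. For $u,u'\in U$ we have $(u+\mathrm iSu)^\top(u'+\mathrm iSu')=0$. Thus the real part of $\mathbb E(I+\mathrm iS)^{\otimes\ell}x$ is traceless, and
$$
\|(I-\Theta)x\|\le\sum_{j=1}^\ell\binom\ell j\|\mathbb ES^{\otimes j}\|_F\,\|x\|.
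$$
For an independent copy $S'$, we have $\|\mathbb ES^{\otimes j}\|_F^2=\mathbb E(\operatorname{tr}S^\top S')^j$. This tends to zero, because the trace is bounded by $r$ in absolute value and has second moment $r/(n-r)$.

Apply this estimate to $r$-dimensional spaces containing the column and row spaces of $A$. It gives $\|(I-\Theta\otimes\Theta)A^{\otimes\ell}\|\to0$, uniformly in $A$. Now (11), Fact 2 and $\beta_\ell D_\ell\to1$ finish the proof. ∎

*Proof of Lemma 3.* Write $WV^\top/\sqrt r=s\sqrt d\,A$ with $\|A\|_F=1$. Since $W^\top W/n$ and $V^\top V/n$ tend to $I_r$ in probability, $s$ tends to $1$ and the nonzero squared singular values of $A$ tend to $1/r$.

The feature is $\varphi(sz)$, where $z=\sqrt d\langle A,X\rangle$. Under $\sigma$, the density and all moments of $z$ converge to those of a standard Gaussian. So its orthonormal polynomials converge coefficientwise to the normalized Hermite polynomials. Moreover, $sz$ converges in total variation when $s\to1$, and $\varphi$ is bounded. Therefore the coefficient $c_\ell$ of $Z_{\ell,A}$ in the feature converges in probability to the $\ell$th Hermite coefficient of $\varphi$. Lemma 2 and bounded convergence give
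$$q_\lambda=\mathbb E\big[c_\ell^2\|P_\lambda Z_{\ell,A}\|^2\big]\to a_\ell\,\mathrm{SW}_r(\lambda).$$

Put $T=T_{K_r}$ and $P=\sum_{|\lambda|\le m}P_\lambda$. The operator $T$ commutes with $O(n)\times O(n)$, and the $E_\lambda$ are irreducible and inequivalent. Thus $PTP=\sum_{|\lambda|\le m}q_\lambda e_\lambda^{-2}P_\lambda$. Since $T$ is positive semidefinite with trace one, the Cauchy–Schwarz inequality gives
$$
\|T-PTP\|_1\le2\|(I-P)T\|_1\le2\sqrt{\operatorname{tr}[(I-P)T]}\to2\sqrt{\mathbb P(N>m)}.
$$
The argument for $T_\kappa$ is the same, using $\operatorname{tr}(P_\lambda T_\kappa)=\theta_\ell e_\lambda^2\to a_\ell\mathrm{Pl}(\lambda)$. ∎

## Appendix B. Bounds for Scalar Kernels

*Proof of Theorem 3(c).* Expand $\psi=\sum_\ell c_\ell Z_{\ell,A}$, and put $a'_\ell=\mathbb Ec_\ell^2\le1$. By Lemma 2,
$$\operatorname{tr}(P_\lambda T_K)=a'_\ell\nu_\ell(\lambda)+o(1)$$
uniformly in $K$. Here $\nu_\ell$ is a mixture of laws $\mathrm{SW}_\alpha$ in which $\alpha$ has at most $r$ nonzero entries.

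The ratio in (5) is nondecreasing in the dominance order. Indeed, it is zero if $\lambda$ has more than $r$ rows. Otherwise all its factors are positive, and moving a box to a higher row increases one factor. So the set $\mathcal U=\{\lambda:\mathrm{SW}_r(\lambda)>\mathrm{Pl}(\lambda)\}$ is upward closed.

By [13, Theorem 1.11], if $\alpha$ majorizes $\alpha'$, then $\mathrm{SW}_\alpha$ and $\mathrm{SW}_{\alpha'}$ can be coupled so that the first partition always dominates the second. Each $\alpha$ above majorizes $(1/r,\dots,1/r)$. Hence $\nu_\ell(\mathcal U)\ge\mathrm{SW}_r(\mathcal U)$, and
$$
2a_\ell\tau_{\ell,r}\le a_\ell\|\mathrm{Pl}-\nu_\ell\|_1\le\|a_\ell\mathrm{Pl}-a'_\ell\nu_\ell\|_1+|a_\ell-a'_\ell|\le2\|a_\ell\mathrm{Pl}-a'_\ell\nu_\ell\|_1.
$$
For each fixed $m$, it follows that
$$
2\Delta(K)\ge\sum_{|\lambda|\le m}\big|\operatorname{tr}[P_\lambda(T_\kappa-T_K)]\big|\ge\sum_{\ell\le m}a_\ell\tau_{\ell,r}-o(1).
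$$
Let $m\to\infty$. ∎

*Proof of Theorem 3(d).* Estimates of this kind appear in [3, 12]. We give a short derivation.

For a permutation $\omega$ of $\ell$ letters, let $|\omega|$ be $\ell$ minus its number of cycles. By Schur–Weyl duality, the normalized character $\chi^\lambda(\omega)/f^\lambda$ has mean $r^{-|\omega|}$ under $\mathrm{SW}_r$. Under $\mathrm{Pl}$, it has mean zero unless $\omega$ is the identity.

*Upper bound.* Orthogonality of characters gives
$$
\sum_\lambda\frac{\mathrm{SW}_r(\lambda)^2}{\mathrm{Pl}(\lambda)}=\sum_\omega r^{-2|\omega|}=\prod_{j=0}^{\ell-1}\Big(1+\frac j{r^2}\Big)\le e^{\ell^2/(2r^2)}.
$$
For $\ell\le r$, the Cauchy–Schwarz inequality then yields $\tau_{\ell,r}\le\frac12(e^{\ell^2/(2r^2)}-1)^{1/2}\le\ell/r$.

*Lower bound.* Put $u=\binom\ell2$, and let $C(\lambda)$ be the scalar by which the sum of all $u$ transpositions acts on $\mathrm{Sp}_\lambda$. A product of two distinct transpositions has $|\omega|=2$. So $C$ has mean $0$ and variance $u$ under $\mathrm{Pl}$, and mean $u/r$ and variance $u(1-r^{-2})$ under $\mathrm{SW}_r$. Chebyshev's inequality at the threshold $u/(2r)$ gives $\tau_{\ell,r}\ge1-8r^2/u$. This exceeds $1/2$ when $\ell\ge7r$.

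Averaging both bounds over $N$ completes the proof. ∎
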